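# The Minimax Error of Adversarial Coded Computing for Deep Networks: Every Round Buys One Power of q/N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded computing protects linear and polynomial computations against adversarial workers at a small fraction of the cost of replication. General coded computing aims to do the same for neural networks. Its error bounds, however, deteriorate with the batch size, and the known converse treats the network as an arbitrary black box.

We determine the minimax error of coded inference when workers have access to the individual layers. A master evaluates a depth-$L$ network on $K$ inputs in $R$ rounds, using $N\ge K$ workers of which $q$ are adversarial. For every non-affine Lipschitz activation and every fixed $R<L$, the optimal mean squared error is of order $(q/N)^R$ until this quantity reaches order $1/K$, after which recovery is exact. The bounds match up to constants when $N\ge K\ln N$, and up to one logarithm in general. The converse allows arbitrary encoders and decoders, and arbitrary worker programs that use the weights through a bounded number of finite-precision matrix–vector products. It shows that replication is optimal in one round. The matching scheme is deterministic, and its master only forms sums and medians.

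## I. Introduction

Large neural networks are often served by a master node that spreads a batch of inputs over many worker nodes. Some workers may stay silent, and others may lie. If at most $q$ workers are adversarial, the master can recover $K$ outputs by running each input on $2q+1$ workers. Coded computing seeks the same protection with far fewer than $K(2q+1)$ workers.

For linear maps and low-degree polynomials this goal has been met [1], [2]. For other functions, approximate schemes based on rational interpolation have been proposed [3], [4]. Moradi, Akbarinodehi and Maddah-Ali [5] give a spline-based general coded computing (GCC) scheme whose master never locates the corrupted outputs. They prove a mean squared error of $\mathcal O((q/N)^{6/5})$ with $N$ workers, apply the scheme to neural-network inference, and ask for the minimax rate.

The constant in that bound depends on the batch. For a fixed batch and $q=o(N)$, replication is eventually exact, so the benefit of coding has to be sought when $K$ grows with $N$. Ali [6] shows that one-round model-agnostic schemes need as many workers as replication to recover all Lipschitz functions. A network is not an arbitrary Lipschitz function, however. Its expensive steps are linear, and coding them one layer at a time [1], [7] gives exact recovery with $K+2q$ workers, at the price of one round per layer. This leaves open what coding can achieve with few rounds when the layered structure may be exploited.

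Our contributions are as follows.

1. **Minimax rate.** With $R<L$ rounds, the optimal error is of order $(q/N)^R$, up to at most one logarithm, uniformly in the batch size and the width (Theorem 1).

2. **A converse for every nonlinear activation.** Coding cannot carry a computation through an activation within a round (Theorem 3). In one round, exact recovery needs precisely the work of replication, even for two-layer ReLU or tanh networks (Corollary 2). For ReLU we also prove a converse in exact arithmetic (Theorem 4).

3. **A scheme without error location at the master.** Each worker uses two coded products per layer to decide which input to recompute (Theorem 2). Two rounds give exponent $2$. Against $K^\theta$ adversaries with $\theta<1$, a constant number of rounds gives exact recovery for $(1+o(1))K$ forward passes, whatever the depth (Corollary 1).

Section II formulates the problem and Section III collects the tools. Section IV states the results, describes the scheme and compares it with earlier interactive schemes. Section V contains the proofs, and Section VI concludes.

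### A. Notation

We write $[n]=\{1,\dots,n\}$. Vectors in $\mathbb R^w$ carry the normalized norm $\|\mathbf v\|^2=\frac1w\sum_i v_i^2$, so a unit vector has entries of order one. The spectral norm is $\|\cdot\|_{\rm op}$, and $\mathbf e_i$ is the $i$th standard basis vector. To *clip* a vector is to project it onto the unit ball.

## II. Problem Formulation

Fix a $1$-Lipschitz activation $\sigma:\mathbb R\to\mathbb R$ with $\sigma(0)=0$, applied coordinatewise. A network of depth $L$ and width $w$ has weights $\mathbf W_1,\dots,\mathbf W_L\in\mathbb R^{w\times w}$. On the input $\mathbf x_k$ it computes

$$
\mathbf h_k^0=\mathbf x_k,\qquad \mathbf u_k^\ell=\mathbf W_\ell\mathbf h_k^{\ell-1},\qquad \mathbf h_k^\ell=\sigma(\mathbf u_k^\ell),\qquad f(\mathbf x_k)=\mathbf h_k^L .
$$

We call $(\mathbf u_k^1,\dots,\mathbf u_k^L)$ the *trace* of input $k$. An instance is *admissible* if $\|\mathbf W_\ell\|_{\rm op}\le1$ for all $\ell$ and $\|\mathbf x_k\|\le 1$ for all $k\in[K]$.

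The batch is available to all nodes. The weights are available only to the workers, through matrix–vector queries as in [8]. A query $(\ell,\mathbf v)$ at precision $\varepsilon$ returns

$$
\mathbf W_\ell\mathbf v+\boldsymbol\xi,\qquad \|\boldsymbol\xi\|\le\varepsilon\|\mathbf v\| . \tag{1}
$$

### A. Interactive Coded Computing in the Adversarial Setting

A scheme with $R$ rounds and *load* $c$ performs the first two stages below $R$ times, and then the third.

1. *Encoding.* The master sends each of the $N$ workers a message, which may be any function of the batch and of all earlier replies.
2. *Computation.* Each worker makes at most $c$ queries per layer, adaptively and in any order. It replies with any function of what it has seen. Workers do not talk to one another, and any state between rounds passes through the master.
3. *Decoding.* The master outputs estimates $\hat{\mathbf y}_1,\dots,\hat{\mathbf y}_K$.

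All these maps are measurable. They may be randomized and may depend on every parameter, including $w$ and $\varepsilon$. Replication and the schemes of [3]–[6] have $R=c=1$.

The adversary knows the instance, the scheme, and all coins tossed so far, including those that the workers use in the current round. It chooses the rounding errors in (1). In each round it also chooses at most $q$ workers, where $1\le q\le N$, and replaces their replies. It may in particular *silence* them, so stragglers are a special case. Define

$$
J_R(\varepsilon):=\inf_{\text{scheme}}\ \sup_{w,\ \text{instance},\ \text{attack}}\ \mathbb E\,\frac1K\sum_{k=1}^K\|\hat{\mathbf y}_k-f(\mathbf x_k)\|^2,\qquad J_R:=\lim_{\varepsilon\downarrow0}J_R(\varepsilon),
$$

where the supremum is over admissible instances. The limit exists by monotonicity. We speak of *exact recovery* when $J_R=0$.

## III. Preliminaries

The lemmas of this section are proved in the Appendix.

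### A. Medians

**Lemma 1.** If at least three quarters of a list of vectors lie within distance $\delta$ of $\mathbf u$, then their coordinatewise median lies within $2\delta$ of $\mathbf u$.

### B. Isolating Pools

The next lemma gives a variant of the selectors used in group testing [9].

**Lemma 2.** Let $1\le b\le a\le K$ be integers, and let $n\ge n_0:=\lceil 128\,(a^2/b)\ln(eK/a)\rceil$. There are *pools* $T_1,\dots,T_n\subseteq[K]$ with the following property. Whenever $B\subseteq A\subseteq[K]$, $|A|=a$ and $|B|=b$, at least $nb/(16a)$ of the pools meet $A$ in a single element that belongs to $B$. The distinct pools have total size at most $n_0K/a$.

### C. Band-Limited Distributions

Densities with compactly supported Fourier transform have been used to separate network depths [10] and to obtain perfect secrecy over the reals [11]. We use them to hide one component of the activation from coded queries.

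**Lemma 3.** Let $\sigma$ be non-affine and let $c\ge1$. There are $\beta>0$, a symmetric random variable $Y$ with finite fourth moment, and a function $\phi(t)=\cos(\omega t+\vartheta)$ with $\omega>(c+1)\beta$, such that

$$
\mathbb E\,e^{isY}=0\ \text{ for }|s|\ge\beta,\qquad \gamma:=\mathbb E\,\sigma(Y)\phi(Y)>0 .
$$

In particular, $\mathbb E\,\phi(Y)=0$ and $\mathbb E\,\phi(Y)^2=\frac12$.

**Definition 1.** A subspace $P\subseteq\mathbb R^K$ *exposes* $k\in[K]$ if some $\boldsymbol\alpha\in P$ satisfies $|\alpha_k|>c\max_{j\ne k}|\alpha_j|$. An empty maximum is zero.

**Lemma 4.** (i) Let $\mathbf Y\in\mathbb R^K$ have independent entries distributed as $Y$, and let $\Pi_P$ be the orthogonal projection onto $P$. If $P$ does not expose $k$, then $\mathbb E[\phi(Y_k)\mid\Pi_P\mathbf Y]=0$.

(ii) Suppose that $P$ is spanned by vectors that vanish on $A\subseteq[K]$, together with at most $c$ further vectors. Then $P$ exposes at most $c$ elements of $A$.

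## IV. Coded Inference in Adversarial Environments

Put

$$
\Lambda:=1+\frac KN\ln\frac Nq,\qquad C:=2^{20}.
$$

We have not tried to optimize $C$. Note that $\Lambda\le2$ when $N\ge K\ln N$.

**Theorem 1 (Minimax error).** Let $\sigma$ be non-affine, $1\le R<L$, $c\ge3$ and $N\ge K$. There is $\kappa>0$, depending only on $\sigma$, $c$ and $L$, such that

$$
\frac{\kappa}{K}\left\lfloor K\Big(\frac{q}{2cN}\Big)^{R}\right\rfloor\ \le\ J_R\ \le\ \frac4K\left\lfloor K\Lambda\Big(\frac{Cq}{N}\Big)^{R}\right\rfloor .
$$

The upper bound follows from Theorem 2 below by letting $\varepsilon\downarrow0$. The lower bound follows from Theorem 3.

**Corollary 1 (Sublinear adversarial budget).** In the setting of Theorem 1, let $N=K\to\infty$ and $q=\lfloor N^\theta\rfloor$, with $\theta\in[0,1)$ and the other parameters fixed.

- If $R(1-\theta)<1$, then $J_R=N^{-R(1-\theta)+o(1)}$.
- If $R(1-\theta)>1$, then $J_R=0$ for large $N$. This is achieved with $(1+o(1))K$ queries per layer, summed over all workers and rounds.

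**Remark 1 (The condition $R<L$ is needed).** Suppose that $R\ge L$ and $N\ge K+2q$. In round $\ell$, the master can encode the inputs of layer $\ell$ with a real Reed–Solomon code and decode the products. The amplification of rounding errors does not depend on $w$, so $J_R=0$.

### A. Code Design

The master keeps a clipped estimate $(\hat{\mathbf u}_k^\ell)_{\ell\in[L]}$ of every trace. It sets $\hat{\mathbf h}_k^0=\mathbf x_k$ and $\hat{\mathbf h}_k^\ell=\sigma(\hat{\mathbf u}_k^\ell)$. Input $k$ is *$\delta$-accurate* if $\|\hat{\mathbf u}_k^\ell-\mathbf u_k^\ell\|\le\delta$ for all $\ell$.

Computing a trace is a nonlinear task, but checking a proposed trace is linear in the weights. The proposal is right exactly when its residuals

$$
\boldsymbol\rho_k^\ell:=\mathbf W_\ell\hat{\mathbf h}_k^{\ell-1}-\hat{\mathbf u}_k^\ell
$$

all vanish. The checks can therefore be coded across inputs, for all layers at once.

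#### 1) Worker design

A *forward pass* computes a trace with one query per layer, clipping each answer. Its error is at most $L\varepsilon$ in every layer.

A *repair task* is specified by a pool $T\subseteq[K]$. For each layer, the master sends the four sums that appear in

$$
\mathbf y^\ell\approx\mathbf W_\ell\sum_{k\in T}\hat{\mathbf h}_k^{\ell-1}-\sum_{k\in T}\hat{\mathbf u}_k^\ell,\qquad
\mathbf z^\ell\approx\mathbf W_\ell\sum_{k\in T}k\,\hat{\mathbf h}_k^{\ell-1}-\sum_{k\in T}k\,\hat{\mathbf u}_k^\ell .
$$

The worker computes $\mathbf y^\ell$ and $\mathbf z^\ell$ with two queries. It picks $j\in[K]$ to minimize $\max_\ell\|\mathbf z^\ell-j\mathbf y^\ell\|$, runs a forward pass on $\mathbf x_j$, and returns $j$ with the trace.

The two sums are weighted checksums [12], used here as in invertible Bloom lookup tables [13]. They identify the wrong input when the pool contains exactly one. Otherwise the worker may choose a useless index, but an honest worker still returns an accurate trace for the index it names.

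#### 2) Master design

Let $F_n(0)=0$, and for $1\le a\le K$ let

$$
F_n(a):=\frac{128\,a}{n}\Big(q+a\ln\frac{eK}{a}\Big).
$$

Suppose that $2F_n(a)<a$. A *repair round with parameters $(n,a)$* gives $n$ workers the pools of Lemma 2, with $b=\lfloor F_n(a)\rfloor+1$. This choice satisfies $b\le a$ and $n_0\le n$. If at least $\tau:=n/(32a)$ replies name $k$, the master replaces trace $k$ by the clipped coordinatewise median of these replies. Otherwise it keeps the old trace. In every round, a missing or malformed reply is replaced by a fixed default.

**Algorithm 1.**

1. In round 1, assign each input to $\lfloor N/K\rfloor$ workers for a forward pass, and take clipped medians. Set $a_1=\min\{K,\lfloor 8Kq/N\rfloor\}$.
2. In round $r=2,\dots,R$, check whether $2F_N(a_{r-1})<a_{r-1}$. If so, run a repair round with parameters $(N,a_{r-1})$ and set $a_r=\lfloor2F_N(a_{r-1})\rfloor$. If not, do nothing and set $a_r=a_{r-1}$.
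3. Output $\hat{\mathbf y}_k=\hat{\mathbf h}_k^L$.

**Theorem 2 (Achievability).** Let $N\ge K$, $R\ge1$ and $\varepsilon\ge0$. Algorithm 1 is deterministic and has load $3$. On every admissible instance and under every attack, all but at most $\lfloor K\Lambda(Cq/N)^R\rfloor$ outputs have error at most

$$
\delta_R:=2L(12LK^2)^{R-1}\varepsilon ,
$$

and the remaining outputs have error at most $2$. If $\varepsilon=0$ and clipping is omitted, the same bound on the number of wrong outputs holds for arbitrary weights and inputs.

### B. Computational Complexity

The master never uses the weights. By Lemma 2 and $b\ge128aq/N$, the distinct pools have total size $\mathcal O((N/q)K\ln(eK))$. With linear-time medians, one round therefore costs the master

$$
\mathcal O\big((N+(N/q)K\ln(eK))\,Lw\big)
$$

operations, compared with about $KLw^2$ for running the network.

A worker receives $4L$ vectors, reads one input of its own choosing, and returns $L$ vectors. If it has to request that input from the master, the scheme uses $2R-1$ exchanges.

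#### 1) Comparison with existing schemes

Interaction has been used against adversarial workers before. Reactive redundancy [14] and interactive gradient coding [15] lower the worst-case replication from $2q+1$ to about $q+1$. In [16], the master uses group testing to identify attacked workers. Freivalds-type checks [17], [18] let a verifier reject wrong products with high probability, using secret random vectors that it has multiplied by the matrices in advance.

Algorithm 1 needs no secrets, no such preprocessing and no identification of workers. Unlike GCC, it does require the workers to return their hidden layers.

### C. Impossibility Results

**Theorem 3 (Converse at any finite precision).** Let $\sigma$ be non-affine, $1\le R<L$ and $c\ge1$. There is $\kappa=\kappa(\sigma,c,L)>0$ such that, for all $K$, $N$, $q$ and every $\varepsilon>0$,

$$
J_R(\varepsilon)\ \ge\ \frac\kappa K\left\lfloor K\Big(\frac q{2cN}\Big)^R\right\rfloor .
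$$

This holds even if the adversarial workers can only be silenced.

In the hard network, each layer reads only the $\phi$-component of the preceding activations. By Lemma 4, a worker can produce this component for at most $c$ inputs. The adversary silences the workers that serve the least popular inputs, as in lower bounds for the Write-All problem [19]. Those inputs then advance by only one layer per round, much as in lower bounds for parallel optimization [20].

**Corollary 2 (One-round threshold).** Let $\sigma$ be non-affine, $L\ge2$, $c\ge1$ and $N\ge2q+1$. Then $J_1=0$ if and only if $cN\ge K(2q+1)$.

**Remark 2 (A fixed set of adversaries).** For deterministic schemes, apply the attack of Theorem 3 with $\lfloor q/R\rfloor$ in place of $q$. It touches at most $q$ workers in total, and the adversary can compute them in advance. The exponent $R$ is therefore also optimal against a fixed corrupted set.

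**Remark 3 (Coding is needed).** Consider a deterministic scheme whose workers only run forward passes on the original inputs. Take the network of Section V-B, replace $\mathbf W_1$ by zero, and run the scheme without faults. The $\lfloor Kq/(cNR)\rfloor$ least evaluated inputs involve at most $q$ workers. Restoring $\mathbf W_1$ on these inputs changes their outputs by a constant and changes no other trace, and those workers can conceal the change. So without coding, the exponent is at most $1$ for every fixed $R$.

Theorem 3 uses rounding errors and a width that grows with $1/\varepsilon$. For ReLU, the same law for the number of wrong outputs holds in exact arithmetic.

Call a worker program *piecewise analytic* if the following holds for every message and every affine space of weights. On a dense open subset of that space, the sequence of queried layers is locally constant and the query vectors are real-analytic in the weights. Every finite tree of analytic operations and comparisons has this property, because an analytic function on a ball is either identically zero or nonzero on a dense open set.

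**Theorem 4 (Converse in exact arithmetic).** Let $\sigma(t)=\max\{t,0\}$, $\varepsilon=0$, $R<L$ and $w\ge K(cNR+K)$, and let the inputs be linearly independent. Consider any deterministic scheme of load $c$ with piecewise analytic workers and an arbitrary master. There are weights, with no restriction on their norms, and a silencing attack under which at least $\lfloor K(q/(2cN))^R\rfloor$ outputs are wrong.

## V. Proofs of the Main Results

### A. Proof of Theorem 2

For a family $\mathbf v=(\mathbf v^\ell)_{\ell\in[L]}$, write $|\mathbf v|=\max_\ell\|\mathbf v^\ell\|$.

**Lemma 5.** Let $\delta\ge\varepsilon$ and $k\in T$. Suppose that every element of $T\setminus\{k\}$ is $\delta$-accurate, and that $k$ is not $12LK^2\delta$-accurate. Then an honest worker with pool $T$ names $k$.

*Proof.* A $\delta$-accurate input $j$ has $|\boldsymbol\rho_j|\le2\delta$. In the other direction,

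$$
\|\hat{\mathbf u}_k^\ell-\mathbf u_k^\ell\|\le\|\boldsymbol\rho_k^\ell\|+\|\hat{\mathbf h}_k^{\ell-1}-\mathbf h_k^{\ell-1}\| ,
$$

so $k$ is $L|\boldsymbol\rho_k|$-accurate. Hence $|\boldsymbol\rho_k|>12K^2\delta$.

The two query vectors have norms at most $K$ and $K^2$. Therefore $|\mathbf y-\boldsymbol\rho_k|\le3K\delta$ and $|\mathbf z-k\boldsymbol\rho_k|\le3K^2\delta$. For every $j\in[K]$, the number $|\mathbf z-j\mathbf y|$ is then within $6K^2\delta$ of $|k-j|\,|\boldsymbol\rho_k|$. Thus $j=k$ is the unique minimizer. ∎

**Lemma 6.** Let $\delta\ge2L\varepsilon$ and $\delta'=12LK^2\delta$. Suppose that at most $a$ inputs are not $\delta$-accurate. After a repair round with parameters $(n,a)$, at most $2F_n(a)$ inputs are not $\delta'$-accurate.

*Proof.* First consider inputs whose trace is replaced. By Lemma 1, such an input becomes $2L\varepsilon$-accurate unless more than a quarter of the replies naming it are corrupted. That takes more than $\tau/4$ corrupted replies. So there are at most $4q/\tau=128aq/n\le F_n(a)$ failures of this kind.

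Next consider inputs whose trace is kept and is not $\delta'$-accurate. Choose a set $A$ of size $a$ that contains all inputs that were not $\delta$-accurate. Suppose that there are $b$ failures of this second kind, forming a set $B\subseteq A$. By Lemmas 2 and 5, at least $nb/(16a)=2\tau b$ workers would name an element of $B$ if they were honest. At most $q\le\tau b$ of them are corrupted. Some element of $B$ is therefore named at least $\tau$ times, so its trace was replaced, a contradiction. Hence there are at most $b-1\le F_n(a)$ failures of this kind. ∎

After round 1, an input that is not $\delta_1$-accurate has more than $\frac14\lfloor N/K\rfloor\ge N/(8K)$ corrupted workers. So there are at most $a_1$ such inputs. By Lemma 6 and induction, at most $a_r$ inputs are not $\delta_r$-accurate after round $r$. Also,

$$
a_{r+1}\le\min\{a_r,\,2F_N(a_r)\}.
$$

It remains to show that $a_R\le K\Lambda(C\mu)^R$, where $\mu=q/N$. We may assume that $\mu<1/C$. The function $g(a)=a\ln(eK/a)$, with $g(0)=0$, is increasing on $[0,K]$. Since $a_1\le8K\mu$,

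$$
g(a_1)\le8K\mu\ln(1/\mu)=8q(\Lambda-1),\qquad a_2\le\frac{256\,a_1}{N}\cdot8q\Lambda\le2^{14}K\Lambda\mu^2 .
$$

For $t\ge 1$ and $p\ge1$ we have $1+\ln t\le p\,t^{1/p}$. With $p=2$, this gives $\Lambda\le2\mu^{-1/2}$, so $a_r\le2^{15}K\mu^{3/2}$ for $r\ge2$. With $p=3$, it gives

$$
g(a_r)\le3a_r^{2/3}K^{1/3}\le3\cdot2^{10}K\mu\le3\cdot2^{10}q .
$$

Hence $a_{r+1}\le2^{20}\mu\,a_r$ for $r\ge2$, which proves the bound on $a_R$. Estimates and true outputs lie in the unit ball, so every error is at most $2$.

When $\varepsilon=0$, a trace is correct exactly when its residuals vanish, whatever the weights. Lemmas 5 and 6 then hold with $\delta=0$ and without norm bounds. ∎

### B. Proof of Theorem 3

Fix a scheme and all parameters other than $w$, which will tend to infinity. We may assume that queries are unit vectors and that the outputs are clipped.

**Step 1: a random network.** Take $Y$, $\phi$ and $\gamma$ from Lemma 3. Let $\nu=\mathbb EY^2$ and fix an integer $M>\nu\max\{1,\gamma^{-2}\}$. Let $w\ge K$ be a multiple of $M^L$, and put $m_\ell=w/M^\ell$. Choose the batch $\mathbf X=[\mathbf x_1,\dots,\mathbf x_K]$ with $\mathbf X^\top\mathbf X=w\mathbf I$.

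Let $\mathbf U_1,\dots,\mathbf U_L\in\mathbb R^{w\times K}$ be independent. The first $m_\ell$ rows of $\mathbf U_\ell$ consist of independent copies of $Y$, and the other rows are zero. Let $\boldsymbol\Phi_\ell$ be obtained from $\mathbf U_\ell$ by applying $\phi$ to the entries of those first $m_\ell$ rows. Define

$$
\mathbf D_0=\frac1w\mathbf X^\top,\qquad \mathbf D_\ell=\frac1{\gamma m_\ell}\boldsymbol\Phi_\ell^\top,\qquad \mathbf W_\ell=\mathbf U_\ell\mathbf D_{\ell-1}.
$$

With $\Gamma:=\max\{1,M^{L/2}/\gamma\}$, the Cauchy–Schwarz inequality gives

$$
|(\mathbf D_\ell\mathbf v)_k|\le\Gamma\|\mathbf v\|\qquad(0\le\ell\le L,\ k\in[K]). \tag{2}
$$

By the law of large numbers, the following $K\times K$ matrices converge in probability:

$$
\frac{\mathbf U_\ell^\top\mathbf U_\ell}{m_\ell}\to\nu\mathbf I,\qquad \frac{\boldsymbol\Phi_\ell^\top\boldsymbol\Phi_\ell}{m_\ell}\to\frac12\mathbf I,\qquad \mathbf D_\ell\,\sigma(\mathbf U_\ell)\to\mathbf I .
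$$

Consequently, with probability $1-o(1)$, for all $\ell$ and $k$,

$$
\|\mathbf U_\ell\|_{\rm op}^2\le w,\qquad \|\mathbf W_\ell\|_{\rm op}\le1,\qquad (\mathbf D_Lf(\mathbf x_k))_k\ge\tfrac34 . \tag{3}
$$

The first two bounds follow from the choice of $M$, since $\|\mathbf U_\ell\|_{\rm op}^2=(\nu+o(1))m_\ell$ and $\|\mathbf D_{\ell-1}\|_{\rm op}^2\le\max\{1,\gamma^{-2}\}/m_{\ell-1}$. For the third, start from $\mathbf W_1\mathbf X=\mathbf U_1$. Induction on $\ell$, using $\mathbf D_\ell\sigma(\mathbf U_\ell)\to\mathbf I$, gives $\|\mathbf u_k^\ell-\mathbf U_\ell\mathbf e_k\|\to0$. Then (2) yields $(\mathbf D_Lf(\mathbf x_k))_k\to1$.

**Step 2: the rounding errors.** Let $\eta=\min\{1/4,\varepsilon/\sqrt K\}$. The adversary answers a query $(\ell,\mathbf v)$ by $\mathbf U_\ell\boldsymbol\alpha$, where $\boldsymbol\alpha$ is $\mathbf D_{\ell-1}\mathbf v$ with every coordinate rounded toward zero to a multiple of $\eta$. Under (3), the error is at most $\eta\sqrt K\le\varepsilon$, as (1) requires.

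Call $(\ell,\boldsymbol\alpha)$ the *label* of the query. By (2), labels range over a finite set that does not depend on $w$.

**Step 3: a uniform bound on correlations.** A *record* $\pi$ describes some number $r\le R$ of completed rounds. It lists the silenced workers of each round and a sequence of at most $cL$ labels for every other worker. If $r<R$, it also names one worker of round $r+1$ and lists the labels of that worker's queries so far. If $r=R$, it names an output index instead. The number of records is bounded independently of $w$. Let $P_\ell(\pi)\subseteq\mathbb R^K$ be the span of the vectors $\boldsymbol\alpha$ for which $(\ell,\boldsymbol\alpha)$ occurs in $\pi$.

Fix the coins of the scheme. Given a record $\pi$, replay the scheme with the silences listed in $\pi$. Answer the successive queries by the vectors $\mathbf U_\ell\boldsymbol\alpha$ that $\pi$ prescribes, whatever is actually asked. Let $\mathbf v_\pi$ be the next query vector of the named worker, or the named output. Set $\mathbf v_\pi=0$ if the replay does not fit $\pi$.

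Then $\|\mathbf v_\pi\|\le1$, and $\mathbf v_\pi$ is a measurable function of the prescribed answers. Whenever $\pi$ is the true record of an execution, $\mathbf v_\pi$ is the true next query or output.

Suppose that $P_\ell(\pi)$ does not expose $k$. Condition on all $\mathbf U_{\ell'}$ with $\ell'\ne\ell$, and on the projection of every row of $\mathbf U_\ell$ onto $P_\ell(\pi)$. This determines $\mathbf v_\pi$. The entries $(\boldsymbol\Phi_\ell)_{ik}$, for $i\le m_\ell$, remain independent and bounded by $1$. They have conditional mean zero by Lemma 4(i). Since $\sum_i(\mathbf v_\pi)_i^2\le w$, Hoeffding's inequality gives

$$
\Pr\big[\,|(\mathbf D_\ell\mathbf v_\pi)_k|\ge\eta\,\big]\le2\exp\Big(-\frac{\eta^2\gamma^2m_\ell^2}{2w}\Big)\longrightarrow 0 .
$$

Take a union bound. With probability $1-o(1)$, uniformly in the coins, every record $\pi$, every $\ell\in[L]$ and every $k$ satisfy

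$$
|(\mathbf D_\ell\mathbf v_\pi)_k|\ge\eta\quad\Longrightarrow\quad P_\ell(\pi)\text{ exposes }k. \tag{4}
$$

Assume (3) and (4) from now on.

**Step 4: the attack.** We construct sets $[K]=A_0\supseteq A_1\supseteq\dots\supseteq A_R$ with the following property.

> $(\mathrm I_r)$ If an unsilenced worker in rounds $1,\dots,r$ makes a query with label $(\ell,\boldsymbol\alpha)$ and $\ell>r$, then $\boldsymbol\alpha$ vanishes on $A_r$.

Property $(\mathrm I_0)$ is vacuous. In round $r$, the adversary simulates every worker. Let $Q_j$ be the span of the layer-$r$ labels of worker $j$ in this round and of all unsilenced workers in earlier rounds. By $(\mathrm I_{r-1})$ and Lemma 4(ii), each $Q_j$ exposes at most $c$ elements of $A_{r-1}$.

Let $A_r$ consist of the least often exposed elements of $A_{r-1}$, with

$$
|A_r|=\Big\lfloor\frac{q}{cN}\,|A_{r-1}|\Big\rfloor . \tag{5}
$$

There are at most $cN$ exposures in total. So at most $q$ of the spaces $Q_j$ expose an element of $A_r$, and the adversary silences the corresponding workers.

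We verify $(\mathrm I_r)$. For earlier rounds it follows from $(\mathrm I_{r-1})$. Suppose that an unsilenced worker $j$ violates it in round $r$, and take that worker's first violating query. Its label $(\ell,\boldsymbol\alpha)$ has $\ell>r$ and $\alpha_k\ne0$ for some $k\in A_r$. Let $\pi$ be the record just before this query. Then $|(\mathbf D_{\ell-1}\mathbf v_\pi)_k|\ge\eta$, so $P_{\ell-1}(\pi)$ exposes $k$ by (4).

- If $\ell-1=r$, then $P_r(\pi)\subseteq Q_j$, so worker $j$ was silenced.
- If $\ell-1>r$, then every vector in $P_{\ell-1}(\pi)$ vanishes at $k$, so this space does not expose $k$.

Both cases are contradictions, which proves $(\mathrm I_r)$.

**Step 5: the error.** Let $k\in A_R$, and let $\pi$ be the final record naming output $k$. Since $L>R$, every vector in $P_L(\pi)$ vanishes at $k$. By (4), $|(\mathbf D_L\hat{\mathbf y}_k)_k|<1/4$. Together with (2) and (3), this gives

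$$
\|\hat{\mathbf y}_k-f(\mathbf x_k)\|\ge\frac1{2\Gamma}. \tag{6}
$$

If $K(q/(2cN))^R\ge1$, then (5) and the inequality $\lfloor t\rfloor\ge t/2$ for $t\ge1$ give $|A_r|\ge K(q/(2cN))^r$ by induction. So in all cases $|A_R|\ge\lfloor K(q/(2cN))^R\rfloor$.

The network was drawn independently of the coins. By Fubini's theorem, some network satisfying (3) also satisfies (4) with probability $1-o(1)$ over the coins. Letting $w\to\infty$ proves the theorem with $\kappa=1/(4\Gamma^2)$. ∎

### C. Proof of Corollary 1

If $R(1-\theta)<1$, then $K(q/(2cN))^R\to\infty$ and $\Lambda\le1+\ln N$. Theorem 1 gives the claim.

If $R(1-\theta)>1$, run Algorithm 1 with only $n=\lceil K/\ln K\rceil$ workers in each repair round, using $F_n$ in place of $F_N$. Then $a_1\le8q$ and

$$
a_{r+1}\le2F_n(a_r)=\mathcal O\big(a_r\,q\ln^2K/K\big).
$$

Hence $a_R\le K^{1-R(1-\theta)+o(1)}<1$ for large $K$. By Lemma 6, every output is then within $\delta_R$ of the truth. The number of queries per layer is at most $K+3(R-1)n=(1+o(1))K$. ∎

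### D. Proof of Corollary 2

If $cN\ge K(2q+1)$, assign each input cyclically to $2q+1$ distinct workers. In every coordinate, the median lies between two honest values. The error is therefore at most $\sqrt{2q+1}\,L\varepsilon$.

Now let $cN<K(2q+1)$. Use the random network $\mathbf U=(\mathbf U_\ell)_\ell$ and the rounding rule of Section V-B. Some input is exposed by at most $2q$ of the spaces $Q_j$. Let $k$ be the first such input, and let $E$ be the set of workers that expose it. Let $Z$ consist of the coins of the round, $k$, $E$, and the labels and answers of all workers outside $E$.

Using $Z$ and fresh randomness, draw $\mathbf U'$ from the conditional law of $\mathbf U$ given $Z$. Let $f'$ be the corresponding network. The pair $(\mathbf U,\mathbf U')$ is exchangeable, and almost surely both networks produce the same $Z$.

The clipped vector $f'(\mathbf x_k)$ is an estimate computed from the record, its answers, and coins independent of $\mathbf U$. Steps 3–5 therefore apply to it, with $E$ silenced and $A_1=\{k\}$. By (6), with probability $1-o(1)$ both networks are admissible and $\|f'(\mathbf x_k)-f(\mathbf x_k)\|^2\ge\kappa$.

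Split $E$ into two sets of size at most $q$. Consider the replies that follow $f$ on the first set, $f'$ on the second, and both networks elsewhere. An attack on $q$ workers produces these replies from either network. The master's two squared errors at $k$ add up to at least $\kappa/2$. Taking expectations gives $J_1(\varepsilon)\ge\kappa/(4K)$ for every $\varepsilon>0$. ∎

### E. Proof of Theorem 4

Let $S_\ell$ be the span of the vectors queried at layer $\ell$ by unsilenced workers so far. Its dimension is at most $n:=cNR$. We construct weights, an attack, and sets $A_r$ obeying (5), such that after round $r$

$$
\text{the vectors }\mathbf h_k^r,\ k\in A_r,\text{ are linearly independent modulo }S_{r+1}. \tag{7}
$$

For $r=0$, this holds with $A_0=[K]$ and any weights.

**Step 1: placing neurons at the kink.** Consider round $r$, and write $A=A_{r-1}$, $\mathbf h_k=\mathbf h_k^{r-1}$ and $S=S_r$. We vary only $\mathbf W=\mathbf W_r$, among the matrices that agree with the current one on $S$. This changes neither the earlier replies, nor the messages of round $r$, nor the vectors $\mathbf h_k$.

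Choose disjoint sets $I_k\subseteq[w]$ of size $n+K$, one for each $k\in A$. Put $t_{ki}=(\mathbf W\mathbf h_k)_i$. For $B\subseteq A$, let $\Sigma_B$ be the affine space of those matrices for which $t_{ki}=0$ whenever $k\in B$ and $i\in I_k$. By (7), all the $t_{ki}$ can be prescribed independently.

Let $Q_j(\mathbf W)$ be the span of $S$ and the layer-$r$ queries of worker $j$. Choose $\mathbf W^*\in\Sigma_A$ such that, on a neighborhood of $\mathbf W^*$ in $\Sigma_A$:

- the queried layers are constant and all query vectors are analytic;
- the dimensions of $Q_j(\mathbf W)$ and $Q_j(\mathbf W)+\mathbb R\mathbf h_k$ are constant, for all $j$ and all $k\in A$;
- $t_{ki}\ne0$ for all $k\in A$ and $i\notin I_k$.

These conditions hold on a dense open subset of $\Sigma_A$.

Each $Q_j(\mathbf W^*)$ contains at most $c$ of the vectors $\mathbf h_k$. As in (5), choose $A_r\subseteq A$ and silence at most $q$ workers, so that no remaining $Q_j(\mathbf W^*)$ contains an $\mathbf h_k$ with $k\in A_r$. Put $\Sigma'=\Sigma_{A\setminus A_r}$.

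**Step 2: the remaining workers do not see the kink.** Fix an unsilenced worker $j$. For $k\in A_r$ and $\mathbf W\in\Sigma_A$ near $\mathbf W^*$, let $\mathbf n_k(\mathbf W)$ be the projection of $\mathbf h_k$ onto $Q_j(\mathbf W)^\perp$, scaled so that $\mathbf n_k^\top\mathbf h_k=1$. This vector is analytic in $\mathbf W$. Define

$$
\Psi(\mathbf W,\mathbf s)=\mathbf W+\sum_{k\in A_r}\sum_{i\in I_k}s_{ki}\,\mathbf e_i\,\mathbf n_k(\mathbf W)^\top\in\Sigma' .
$$

We have $\Psi(\mathbf W,0)=\mathbf W$, and $t_{ki}=s_{ki}$ at $\Psi(\mathbf W,\mathbf s)$. So the derivative of $\Psi$ at $(\mathbf W^*,0)$ is invertible, and $\Psi$ has an analytic local inverse on $\Sigma'$.

The matrices $\mathbf W$ and $\Psi(\mathbf W,\mathbf s)$ agree on $Q_j(\mathbf W)$, so worker $j$ behaves identically on them. Its queries are therefore analytic near $\mathbf W^*$ in the larger space $\Sigma'$.

It follows that, on a small ball $\mathcal U\subseteq\Sigma'$ around $\mathbf W^*$, the updated space $S_{r+1}$ is the column span of an analytic matrix $\mathbf G(\mathbf W)$ with at most $n$ columns.

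**Step 3: choosing a side of each kink.** Shrink $\mathcal U$ so that the $t_{ki}$ with $i\notin I_k$ keep their signs. For $k\in A_r$, we then have

$$
\sigma(\mathbf W\mathbf h_k)=\mathbf b_k(\mathbf W)+\sum_{i\in I_k}\max\{t_{ki},0\}\,\mathbf e_i ,
$$

where $\mathbf b_k$ is affine. Let $\mathbb F$ be the fraction field of the analytic functions on $\mathcal U$. For $H\subseteq I_k$, put

$$
\mathbf g_{k,H}=\mathbf b_k+\sum_{i\in H}t_{ki}\mathbf e_i\in\mathbb F^w .
$$

For fixed $k$, the $\mathbb F$-span of these vectors contains every $\mathbf e_i$ with $i\in I_k$, so it has dimension at least $n+K$. We can therefore choose sets $H_k$, one at a time, such that the vectors $\mathbf g_{k,H_k}$ are independent modulo the columns of $\mathbf G$.

Let $d$ be the rank of $\mathbf G$ over $\mathbb F$. Some minor of order $d+|A_r|$ of the matrix $[\mathbf G,(\mathbf g_{k,H_k})_k]$ is a nonzero analytic function. It is therefore nonzero at some point of the nonempty open set on which $t_{ki}>0$ for $i\in H_k$ and $t_{ki}<0$ for $i\in I_k\setminus H_k$, for all $k\in A_r$. At that point $\mathbf g_{k,H_k}=\sigma(\mathbf W\mathbf h_k)$, and $\mathbf G$ has rank at most $d$. Taking this point as $\mathbf W_r$ establishes (7).

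**Step 4: the outputs.** After round $R$, property (7) lets us prescribe $\mathbf W_{R+1}\mathbf h_k^R$ for all $k\in A_R$ without changing $\mathbf W_{R+1}$ on $S_{R+1}$. The master sees no difference.

If $R+1<L$, prescribe vectors with positive entries that are independent modulo $S_{R+2}$, and repeat with the next layer. At layer $L$, prescribe positive vectors that differ from the master's outputs. Every output in $A_R$ is then wrong, and $|A_R|\ge\lfloor K(q/(2cN))^R\rfloor$ as before. ∎

## VI. Conclusion and Future Directions

For deep networks, the best error exponent in $q/N$ that holds uniformly in the batch size and the width equals the number of rounds. In one round, no code improves on the order of the error of replication or on its recovery threshold. From the second round on, coding helps, because proposed traces can be checked linearly. The master need not locate errors to obtain the optimal exponent.

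Several questions remain. We do not know whether the factor $\Lambda$ is necessary when $N=\mathcal O(K)$. Algorithm 1 assumes that $q$ is known and downloads all hidden layers, so it would be useful to determine the cost of removing either feature. Finally, our converses concern workers that multiply the weight matrices by vectors. They do not cover schemes that split or encode the weights themselves, or separately trained parity models [21].

## Appendix: Proof of Lemmas

### A. Proof of Lemma 1

Let the vectors be $\mathbf v_1,\dots,\mathbf v_n$, with median $\mathbf m$. Let $G$ index those within distance $\delta$ of $\mathbf u$. In coordinate $i$, at least $n/2$ of the vectors deviate from $u_i$ by at least $|m_i-u_i|$. At least $n/4$ of these belong to $G$. Hence

$$
(m_i-u_i)^2\le\frac4n\sum_{j\in G}(v_{ji}-u_i)^2 .
$$

Averaging over $i$ gives $\|\mathbf m-\mathbf u\|^2\le4\delta^2$. ∎

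### B. Proof of Lemma 2

Draw $n_0$ pools, placing each element in each pool independently with probability $1/(2a)$. For fixed $B\subseteq A$, a pool has the required property with probability

$$
\frac b{2a}\Big(1-\frac1{2a}\Big)^{a-1}\ge\frac b{4a}.
$$

By the Chernoff bound, the probability that fewer than $n_0b/(8a)$ pools have it is at most $e^{-n_0b/(32a)}\le(eK/a)^{-4a}$. There are at most $2^a\binom Ka\le(eK/a)^{2a}$ pairs $(A,B)$, so the probability that some pair fails is at most $e^{-2}$.

By Markov's inequality, the total size exceeds $n_0K/a$ with probability at most $1/2$. Some choice of pools therefore avoids both events. Repeat these pools cyclically. Each is used at least $\lfloor n/n_0\rfloor\ge n/(2n_0)$ times, which gives the claim. ∎

### C. Proof of Lemma 3

Let $p(t)=\big(\sin(t/6)/(t/6)\big)^6$. Its Fourier transform is continuous and supported in $[-1,1]$. A random variable $Y$ with density proportional to $p(\beta t)$ is symmetric and has a finite fourth moment. Its characteristic function vanishes for $|s|\ge\beta$.

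Suppose that, for every $\beta>0$, the Fourier transform of the integrable function $\sigma(t)p(\beta t)$ vanishes for $|\omega|>(c+1)\beta$. As $\beta\to0$, these functions converge to $\sigma$ as tempered distributions, by dominated convergence. The Fourier transform of $\sigma$ is then supported at the origin, so $\sigma$ is a polynomial. A Lipschitz polynomial is affine, which is a contradiction.

Hence $\mathbb E\,\sigma(Y)e^{i\omega Y}\ne0$ for some $\beta$ and some $\omega$ with $|\omega|>(c+1)\beta$. Since $\sigma$ is real, we may take $\omega>0$. A suitable phase $\vartheta$ gives $\gamma>0$. The two moments of $\phi(Y)$ follow because the characteristic function vanishes at $\omega$ and $2\omega$. ∎

### D. Proof of Lemma 4

(i) Let $\chi$ be the characteristic function of $Y$. For $\boldsymbol\alpha\in P$,

$$
\mathbb E\,e^{\pm i\omega Y_k+i\boldsymbol\alpha^\top\mathbf Y}=\chi(\alpha_k\pm\omega)\prod_{j\ne k}\chi(\alpha_j).
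$$

If this were nonzero, then $|\alpha_j|<\beta$ for all $j\ne k$ and $|\alpha_k|>\omega-\beta>c\beta$, so $P$ would expose $k$. Thus the finite signed measure $B\mapsto\mathbb E[\phi(Y_k)\mathbf 1\{\Pi_P\mathbf Y\in B\}]$ on $P$ has zero Fourier transform. It is therefore zero.

(ii) Suppose that $c+1$ elements of $A$ are exposed. Restrict the $c+1$ witnessing vectors to these coordinates. They form a strictly diagonally dominant matrix, which has rank $c+1$. But the restriction of $P$ to $A$ has dimension at most $c$. ∎
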